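# The convergence sets of the shift-splitting iteration for asymmetric saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying the constraint equations of a saddle point problem by $k>0$ leaves its solution unchanged. For real asymmetric problems with a symmetric positive definite block $A$ of order $n$ and $m\le n$ constraints, we study the set of $k$ for which the stationary shift-splitting iteration converges. We prove that this set is open and that at most $g=\sum_{j=1}^m\lfloor (n-j)/2\rfloor$ of its components have a positive left endpoint. Conversely, if $m\ge2$ and $A$ has distinct eigenvalues, then every open subset of $(0,\infty)$ with this property occurs for suitable off-diagonal blocks. The case $m=1$ is settled as well. In particular, the largest possible number of intervals of convergence is exactly $g+1$.

## 1. Introduction

The shift-splitting (SS) iteration for a linear system $\mathcal A\mathbf x=\mathbf f$ reads
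$$
(\alpha I+\mathcal A)\mathbf x^{(l+1)}=(\alpha I-\mathcal A)\mathbf x^{(l)}+2\mathbf f,\qquad \alpha>0. \tag{1}
$$
It was proposed by Bai, Yin and Su [1] for non-Hermitian positive definite systems. Cao, Du and Niu [3] proved its unconditional convergence for classical saddle point problems. Chen and Ma [4] replaced $\alpha I$ by $\operatorname{diag}(\alpha I,\beta I)$, and Salkuyeh, Masoudi and Hezari [11] allowed a semidefinite (2,2) block.

Wu and Salkuyeh [14] applied (1) to asymmetric saddle point problems, whose constraint blocks $B$ and $C$ differ. We consider these problems with the second block row multiplied by $k>0$:
$$
\mathcal A_k\mathbf x=\begin{bmatrix}A&B^T\\-kC&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f_1\\kf_2\end{bmatrix}. \tag{2}
$$
Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), and $B,C\in\mathbb R^{m\times n}$ have rank $m$, with $1\le m\le n$. The solution does not depend on $k$, but the convergence of (1) may. The set of $k>0$ for which (1) is well defined and convergent is called the *convergence set* $\mathcal U(A,B,C)$, and its components are called *windows*. It does not depend on $\alpha$.

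By [14, Theorem 2], the convergence set is $(0,\infty)$ when $C=B$. For general $C$, the sufficient condition of [14, Theorem 1] takes the form
$$
k\,(\Im\, x^*B^TCx)^2<(x^*Ax)^2\,\Re\, x^*B^TCx ,
$$
where $x$ runs over the normalized first blocks of the eigenvectors. This suggests a single threshold below which the method converges. However, the eigenvectors move with $k$. We therefore ask: *which subsets of $(0,\infty)$ are convergence sets of problems of a given size?*

We answer this question for all $n$ and $m$. The governing number is
$$
g=\sum_{j=1}^m\Big\lfloor\frac{n-j}2\Big\rfloor=\Big\lfloor\frac{(n-1)^2}4\Big\rfloor-\Big\lfloor\frac{(n-m-1)^2}4\Big\rfloor . \tag{3}
$$
As $k$ increases, the method passes from divergence to convergence at most $g$ times. For $m\ge2$ there is no other restriction on the open set $\mathcal U$. All endpoints can be prescribed exactly, and so can $A$, provided that its eigenvalues are distinct.

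The closest earlier results belong to control theory. Bu, Mesbahi and Mesbahi [2] proved that a single-input single-output system with $N$ states has at most $\lceil N/2\rceil$ intervals of stabilizing gains; see also [5]. This applies to (2) when $m=1$, and for odd $n$ it gives the same number of windows as our bound. For perturbations of higher rank, guardian maps [12] and $D$-decomposition [6] locate the parameters at which an eigenvalue meets the imaginary axis, and give upper bounds that are quadratic in the order. In mechanics, it has been known since Ziegler and Bottema that damping can destabilize a system with nonsymmetric stiffness; see [8]. We know of no earlier exact count for (2) with $m\ge2$, and of no result that prescribes the windows.

Throughout, a polynomial is *stable* if all its zeros have negative real part, and a matrix is *positive stable* if all its eigenvalues have positive real part. We write $t_+=\max(t,0)$, and $e_a$ denotes the $a$th unit vector. For an open set $U\subseteq(0,\infty)$, $L(U)$ is the number of its components with a positive left endpoint. Zeros are counted with multiplicity.

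Section 2 contains the upper bound, its converse and some consequences. Section 3 gives two examples, and Section 4 concludes the paper.

## 2. The convergence set of the shift-splitting method

We start with three classical lemmas.

**Lemma 1** (Hermite, see [10]). *Let $p(z)=\sum_{r=0}^Nc_rz^{N-r}$ be real with $c_0=1$. Define its Hermite matrix $H$ by*
$$
\frac{p(x)p(y)-p(-x)p(-y)}{2(x+y)}=\sum_{r,s=1}^NH_{rs}\,x^{N-r}y^{N-s}. \tag{4}
$$
*Then $p$ is stable if and only if $H$ is positive definite.*

Carrying out the division shows that $H_{rs}=0$ when $r+s$ is odd. When $r+s$ is even and $r\le s$,
$$
H_{rs}=\sum_{a=0}^{r-1}(-1)^{r-1-a}c_a\,c_{r+s-1-a},\qquad\text{where } c_l=0\text{ for }l>N. \tag{5}
$$

**Lemma 2** (Rellich, see [7, Chapter II]). *If a real symmetric matrix depends analytically on $\theta\in\mathbb R$, then its eigenvalues can be numbered so that each is real analytic on $\mathbb R$.*

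**Lemma 3** (Weierstrass, see [9]). *Let $\gamma(x,X)$ be real analytic near $(0,X_0)$, and let $\gamma(\cdot,X_0)$ vanish to order exactly $d\ge0$ at $x=0$. Then $\gamma=u\Pi$ near $(0,X_0)$, where $u$ is real analytic and nonzero, and $\Pi$ is a monic polynomial of degree $d$ in $x$. The coefficients of $\Pi$ are real analytic in $X$, and $\Pi(x,X_0)=x^d$.*

Put $N=n+m$ and
$$
p(z,k)=\det(zI+\mathcal A_k)=\sum_{r=0}^Nc_r(k)z^{N-r},\qquad f(z,w)=\det(zI+A+wB^TC).
$$

**Lemma 4.** *For every $\alpha>0$, the SS iteration for (2) is well defined and convergent if and only if $p(\cdot,k)$ is stable. Moreover, $p(z,k)=z^mf(z,k/z)$, and every power $k^j$ occurring in $c_r(k)$ satisfies*
$$
(r-n)_+\le j\le\min(m,\lfloor r/2\rfloor). \tag{6}
$$

*Proof.* The iteration matrix has the eigenvalues $(\alpha-\lambda)/(\alpha+\lambda)$, where $\lambda$ runs over the eigenvalues of $\mathcal A_k$. These lie in the open unit disc exactly when all $\Re\lambda>0$.

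The identity follows by eliminating the (2,2) block of $zI+\mathcal A_k$. A monomial $z^lw^j$ of $f$ has $l+j\le n$ and $j\le m$. It contributes $k^j$ to $c_r$ with $r=n-l+j$, which gives (6). ∎

In particular, the convergence set is open. We also have
$$
c_N(k)=k^m\det A\,\det(CA^{-1}B^T).
$$
Contrary to [14, Lemma 4], this can vanish although $B$ and $C$ have full rank: take $A=I_2$, $B=[1\ \ 0]$ and $C=[0\ \ 1]$. In that case the convergence set is empty.

We call an open set $U\subseteq(0,\infty)$ *admissible* if $L(U)\le g$. When $m=1$ and $U\neq\emptyset$, we require in addition that

- $\inf U=0$;
- $U$ is unbounded if $n$ is odd and $L(U)=g$.

**Theorem 1.** *Let $A$ be SPD and $\operatorname{rank}B=\operatorname{rank}C=m$. Then $\mathcal U(A,B,C)$ is admissible.*

*Proof.* Assume that $\mathcal U=\mathcal U(A,B,C)$ is not empty. Then $c_N(k)>0$ for all $k>0$. Let $H(k)$ be the Hermite matrix of $p(\cdot,k)$, and let $E(k)$ be its principal submatrix on the even indices. By Lemma 1, $E(k)$ is positive definite for $k\in\mathcal U$.

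At a finite positive endpoint of a window, $p(\cdot,k)$ has zeros $\pm i\omega$ with real $\omega\ne0$. Setting $y=i\omega$ in (4) shows that $H(k)$ annihilates the vector $((i\omega)^{N-s})_s$. Since even and odd indices are not coupled, $E(k)$ is singular at every such endpoint.

We next extend $E$ to $k=\infty$. For even $r\le s$, each term of (5) is $\pm c_ac_b$ with $a\le r-1$, $b\ge s$ and $a+b=r+s-1$. In particular,
$$
\lfloor a/2\rfloor+\lfloor b/2\rfloor=\tfrac{r-1}2+\tfrac{s-1}2 .
$$
The function $(\cdot-n)_+$ is convex and $\min(m,\cdot)$ is concave. Hence (6) shows that every power $k^j$ in $H_{rs}(k)$ satisfies
$$
(r-n-\tfrac12)_++(s-n-\tfrac12)_+\le j\le\min(m,\tfrac{r-1}2)+\min(m,\tfrac{s-1}2). \tag{7}
$$
For even $r,s\in\{2,\dots,N\}$, put $d_r^-=(r-n-1)_+$, $d_r^+=\min(m,r/2)$ and
$$
F_{rs}(\theta)=(\sin\theta)^{-d_r^--d_s^-}(\cos\theta)^{d_r^++d_s^+}H_{rs}(\tan\theta).
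$$
By (7), $F_{rs}$ is a homogeneous polynomial in $\sin\theta$ and $\cos\theta$ of degree $(d_r^+-d_r^-)+(d_s^+-d_s^-)$. The symmetric matrix $F(\theta)$ has the following properties.

(i) If $\sin\theta\cos\theta\neq0$, it is congruent to $E(\tan\theta)$.

(ii) At $\theta=\pi/2$, its $m$ rows with $r\le2m$ vanish. This follows from the upper bound in (7).

(iii) At $\theta=\pi$, its rows with $r>n$ vanish, by the lower bound in (7). Since $p(z,0)=z^m\det(zI+A)$, formula (5) shows that the remaining block is congruent to a principal submatrix of the Hermite matrix of $\det(zI+A)$. Thus $F(\pi)$ is positive semidefinite.

The number $d_r^+-d_r^-$ counts the $j\in\{1,\dots,m\}$ with $2j\le r\le n+j$. Therefore
$$
\sum_{r\text{ even}}(d_r^+-d_r^-)=\sum_{j=1}^m\Big(\Big\lfloor\frac{n-j}2\Big\rfloor+1\Big)=g+m .
$$
So $\det F$ is a nonzero homogeneous polynomial of degree $2(g+m)$ in $\sin\theta$ and $\cos\theta$. It has at most $2(g+m)$ zeros in any half-open interval of length $\pi$. In particular, the number $W$ of windows is finite.

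Choose $0<\theta_1<\dots<\theta_W<\pi/2$ with $\tan\theta_i$ in the $i$th window. We follow the analytic eigenvalues of $F$ given by Lemma 2. They are all positive at $\theta_1,\dots,\theta_W$ and at $\theta_1+\pi$. Between two consecutive points of this list, each eigenvalue therefore has an even number of zeros.

Each of the $W-1$ intervals $(\theta_i,\theta_{i+1})$ contains a zero of $\det F$, and hence at least two. By (ii), at least $m$ eigenvalues vanish at $\pi/2$. Hence the interval $J=(\theta_W,\theta_1+\pi)$ contains at least $2m$ zeros.

Suppose that the first window has a left endpoint $k_0>0$. Then some eigenvalue $\lambda$ vanishes at $\theta_0=\pi+\arctan k_0\in J$.

- If $\lambda(\pi/2)\ne0$, then $\lambda$ supplies two zeros not yet counted.
- If $\lambda(\pi/2)=0$, then $\lambda$ has at least four zeros in $J$. Otherwise $\pi/2$ and $\theta_0$ would be its only zeros there, both simple, and $\lambda(\pi)<0$ would contradict (iii).

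In either case $J$ contains at least $2m+2$ zeros.

Now $L(\mathcal U)=W-1$ if the first window starts at $0$, and $L(\mathcal U)=W$ otherwise. In both situations we have found at least $2L(\mathcal U)+2m$ zeros. Thus $L(\mathcal U)\le g$.

Finally, let $m=1$. For small $k$, $n$ zeros of $p(\cdot,k)$ are close to those of $\det(zI+A)$. The remaining zero is real, and it is negative because $c_N(k)>0$. Hence $\inf\mathcal U=0$. If $n$ is odd and $L(\mathcal U)=g$, then $\det F$ has only two zeros in $J$. By (ii), and by (iii) with $r=n+1$, these are $\pi/2$ and $\pi$. So the last window has no finite right endpoint. ∎

We turn to the converse. The idea is to write $A$ as a chain that is damped only at its last vertex. For large $k$ there are $m$ rapidly oscillating modes. If the $j$th mode is placed $n-j$ links away from the damper, its decay rate has a zero of order $n-j$ at $1/k=0$. We shall show that small perturbations split these multiple zeros arbitrarily and independently.

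The chain is the classical Schwarz form [13]. We include a short derivation.

**Lemma 5.** *Let $A$ be SPD with distinct eigenvalues. Then $A=V^{-1}TV$, where $V$ is real and*
$$
T=\begin{bmatrix}0&1&&\\-t_1&\ddots&\ddots&\\&\ddots&0&1\\&&-t_{n-1}&t_n\end{bmatrix},\qquad t_1,\dots,t_n>0 .
$$
*Every trailing principal submatrix of $T$ is positive stable.*

*Proof.* We may take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The matrix $P=(1/(\lambda_a+\lambda_b))$ is SPD, being the Gram matrix of the functions $e^{-\lambda_as}$ on $(0,\infty)$. All entries of $AP+PA$ equal $1$. Hence the symmetric part of $P^{-1/2}AP^{1/2}$ is positive semidefinite of rank one.

By an orthogonal similarity and Householder reduction, this matrix becomes $S+t_ne_ne_n^T$, with $t_n>0$ and $S$ skew-symmetric and tridiagonal. No entry $S_{a,a+1}$ vanishes, for otherwise $A$ would have an eigenvalue on the imaginary axis.

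A unit eigenvector of a trailing principal submatrix therefore has a nonzero last entry $\xi$, and its eigenvalue has real part $t_n|\xi|^2>0$. A diagonal similarity gives $T$, with $t_a=S_{a,a+1}^2$ for $a<n$. ∎

In Lemmas 6–8, the matrices $A$, $T$ and $V$ are those of Lemma 5. Put
$$
D=\operatorname{diag}(\kappa_1,\dots,\kappa_n)=\operatorname{diag}(1,2,\dots,m,0,\dots,0).
$$
Let $\mathcal X$ be the space of real strictly lower triangular $n\times n$ matrices whose last $n-m$ columns vanish. For $X\in\mathcal X$, the matrices defined by
$$
B^T=V^{-1}(D+X)\begin{bmatrix}I_m\\0\end{bmatrix},\qquad C=[\,I_m\ \ 0\,]V \tag{8}
$$
have rank $m$. They give
$$
f_X(z,w)=\det\big(zI+T+w(D+X)\big),\qquad p_X(z,k)=z^mf_X(z,k/z).
$$
We perturb one of two base points $X_0$. To each we attach integers $n_j$ and signs $\varepsilon_j$ for $1\le j\le m$.

- **Case I.** $X_0=0$, with $n_j=n-j$ and $\varepsilon_j=1$ for all $j$.
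- **Case II** (only for $m\ge2$ and $n\ge3$). $X_0=-2t_2e_3e_1^T$, with $n_1=n-2$ and $\varepsilon_1=-1$. For $j\ge2$, $n_j$ and $\varepsilon_j$ are as in Case I.

The next lemma controls bounded values of $k$.

**Lemma 6.** *In both cases the following hold.*

(a) *The coefficient of $w^m$ in $f_{X_0}$ is a stable polynomial of degree $n-m$ in $z$ (a nonzero constant if $m=n$).*

(b) *For each $k_*>0$ there is a neighbourhood of $X_0$ in $\mathcal X$ on which $p_X(\cdot,k)$ has no zero on the imaginary axis for any $k\in(0,k_*]$.*

*Proof.* (a) In Case I the coefficient is $m!\det(zI+T')$, where $T'$ is the trailing submatrix of order $n-m$, and Lemma 5 applies. Passing to Case II adds $-2t_2w$ times the principal minor of $zI+T+wD$ on the indices $4,\dots,n$. This term has degree at most $1+(m-3)_+<m$ in $w$.

(b) We first show that
$$
f_{X_0}(i\omega,-i\nu)\ne0\qquad\text{for real }\omega,\nu\text{ with }\omega\nu\ge0. \tag{9}
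$$
Let $\Delta_a$ be the leading principal minors of $zI+T-t_ne_ne_n^T+w(D+X_0)$. Then $f_{X_0}=\Delta_n+t_n\Delta_{n-1}$, and
$$
\Delta_0=1,\qquad\Delta_1=z+w,\qquad\Delta_a=(z+\kappa_aw)\Delta_{a-1}+t_{a-1}\Delta_{a-2}.
$$
The only exception is $a=3$ in Case II, where $\Delta_3=(z+\kappa_3w)\Delta_2+t_2(z-w)$.

At $(z,w)=(i\omega,-i\nu)$ we have $\Delta_a\in i^a\mathbb R$. So $f_{X_0}=0$ forces $\Delta_n=\Delta_{n-1}=0$. In Case I the recurrence then gives $\Delta_0=0$, which is false. In Case II it gives $\Delta_3=\Delta_2=0$. Hence $z=w$ and $0=\Delta_2=6z^2+t_1$, so that $\omega\nu=zw<0$. This proves (9).

By (a), $p_X(0,k)\neq0$ for all $k>0$ and all $X$ near $X_0$. If (b) fails, there are thus $X_l\to X_0$, $k_l\in(0,k_*]$ and real $\omega_l\ne0$ with
$$
f_{X_l}(i\omega_l,-i\nu_l)=0,\qquad\nu_l=k_l/\omega_l .
$$
The $\omega_l$ are bounded, because the polynomials $p_{X_l}(\cdot,k_l)$ are monic with bounded coefficients. If a subsequence of $(\nu_l)$ is bounded, a limit point contradicts (9). Otherwise $|\nu_l|\to\infty$ and $\omega_l\to0$. Dividing by $\nu_l^m$ and passing to the limit then contradicts (a). ∎

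The behaviour for large $k$ is the main step.

**Lemma 7.** *In both cases there are real analytic functions $\gamma_1,\dots,\gamma_m$ of $(x,X)$, defined near $(0,X_0)$, with the following properties.*

(a) *If $k>0$ and $(1/k,X)$ is sufficiently close to $(0,X_0)$, then $p_X(\cdot,k)$ is stable if and only if $\gamma_j(1/k,X)>0$ for all $j$.*

(b) *$\gamma_j(x,X_0)=\gamma_j^0x^{n_j}+O(x^{n_j+1})$, where $\varepsilon_j\gamma_j^0>0$.*

(c) *The map that sends $X$ to the coefficients of $x^\nu$ in $\gamma_j(x,X)$, for $0\le\nu<n_j$ and $1\le j\le m$, has a surjective derivative at $X_0$.*

*Proof.* (a) Put $\tau=i/\sqrt k$ and $z=-\zeta/\tau$. For $z\ne0$, the equation $p_X(z,k)=0$ becomes
$$
\det(\zeta^2I-D-X-\tau\zeta T)=0 .
$$
At $\tau=0$, each $\sqrt j$ with $1\le j\le m$ is a simple root. It continues to an analytic root
$$
\zeta_j(\tau,X)=\sum_{l\ge0}\zeta_{j,l}(X)\tau^l
$$
with real coefficients. The corresponding zero of $p_X$ is $z_j=-\zeta_j/\tau\sim i\sqrt{jk}$. Its real part is $-\gamma_j(1/k,X)$, where
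$$
\gamma_j(x,X)=\sum_{\nu\ge0}(-1)^\nu\zeta_{j,2\nu+1}(X)\,x^\nu. \tag{10}
$$
The $z_j$ and their conjugates account for $2m$ zeros.

The function $k^{-m}p_X(z,k)$ is a polynomial in $z$, $1/k$ and $X$. At $(1/k,X)=(0,X_0)$ it equals the polynomial in Lemma 6(a). By Rouché's theorem, the other $n-m$ zeros stay in a compact subset of the open left half-plane. This proves (a).

For (b) and (c) we use the standard trace expansion of a perturbed eigenvalue; compare [7, Chapter II]. Put $G=(\zeta^2I-D)^{-1}$ and $Y=X+\tau\zeta T$. Since $GX$ is nilpotent, the series for $\log\det(I-GY)$ converges uniformly on a small circle around $\sqrt j$ when $\tau$ is small. The argument principle and an integration by parts give
$$
\zeta_j-\sqrt j=-\frac1{2\pi i}\oint\log\det(I-GY)\,d\zeta=\frac1{2\pi i}\oint\sum_{q\ge1}\frac{\operatorname{tr}(GY)^q}{q}\,d\zeta. \tag{11}
$$
Differentiating, we obtain
$$
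\frac{\partial\zeta_j}{\partial X_{ab}}=\frac1{2\pi i}\oint\sum_{q\ge0}\big((GY)^qG\big)_{ba}\,d\zeta. \tag{12}
$$

At $X=X_0$ we read these formulas as sums over walks on the vertices $1,\dots,n$. There are arcs $a\to a\pm1$ and a loop at $n$. They have length $1$ and are weighted by the corresponding entries of $T$. In Case II there is also an arc $3\to1$ of length $0$ and weight $-2t_2$.

A walk of length $l$ contributes the product of $(\tau\zeta)^l$, its arc weights, and a factor $(\zeta^2-\kappa_a)^{-1}$ for each visit to a vertex $a$. Formula (11) involves closed walks, and (12) involves walks from $b$ to $a$. We use two facts.

- A walk that avoids $j$ has no pole at $\sqrt j$, and contributes nothing to the integral.
- The length of a walk from $b$ to $a$ has the parity of $a-b$ plus the number of times it uses the loop.

(b) A closed walk of odd length through $j$ must climb from $j$ to $n$, use the loop and return. In Case I, and in Case II with $j\ge3$, its length is at least $2(n-j)+1$. Up to rotation, equality holds only for
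$$
\Gamma_j:\quad j\to j+1\to\dots\to n\to n\to\dots\to j+1\to j .
$$
This walk uses the loop once, so its rotations are distinct and cancel the factor $1/q$ in (11). The coefficient of $\tau^{2(n-j)+1}$ in $\zeta_j$ is therefore the residue at $\sqrt j$ of
$$
R_j(\zeta)=\frac{(-1)^{n-j}\,t_jt_{j+1}\cdots t_n\,\zeta^{2(n-j)+1}}{(\zeta^2-j)\prod_{a>j}(\zeta^2-\kappa_a)^2}.
$$
This residue has sign $(-1)^{n-j}$, and (10) gives the claim.

In Case II with $j\in\{1,2\}$, the least odd length is $2n-3$. Exactly two closed walks of this length meet $\{1,2\}$, up to rotation. One is $\Gamma_2$. The other is obtained from $\Gamma_2$ by replacing $3\to2$ with $3\to1\to2$. Together they contribute
$$
R_2(\zeta)\Big(1+\frac2{\zeta^2-1}\Big)=R_2(\zeta)\,\frac{\zeta^2+1}{\zeta^2-1}.
$$
The residue at $\sqrt2$ has sign $(-1)^{n-2}$, and the residue at $1$ has the opposite sign. Thus $\gamma_1$ and $\gamma_2$ both vanish to order $n-2$, with $\gamma_1^0<0<\gamma_2^0$.

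(c) Let $1\le b\le m$ and $b<a\le n$. In both cases there is a unique shortest walk of odd length from $b$ to $a$.

- If $a-b$ is odd, it climbs directly to $a$ and has length $\ell(a,b)=a-b$.
- If $a-b$ is even, it climbs to $n$, uses the loop and descends to $a$. Its length is $\ell(a,b)=2n+1-a-b$. The arc $3\to1$ gives no shortcut here, since $a\ge3$.

This walk visits $b$ exactly once and visits no vertex below $b$. In particular, its contribution has a simple pole at $\sqrt b$. For odd $l$, formula (12) now gives
$$
\frac{\partial\zeta_{j,l}}{\partial X_{ab}}(X_0)\ \begin{cases}=0&\text{if }l<\ell(a,b),\\=0&\text{if }l=\ell(a,b)\text{ and }j<b,\\\ne0&\text{if }l=\ell(a,b)\text{ and }j=b.\end{cases}
$$
For fixed $b$, the numbers $\ell(a,b)$ take each of the values $1,3,\dots,2(n-b)-1$ exactly once.

Consider the functions $\zeta_{j,l}$ with $l$ odd and $l\le2(n-j)-1$. Label them by $(l,j)$, label the variables $X_{ab}$ by $(\ell(a,b),b)$, and order the labels lexicographically. The Jacobian matrix is then square and triangular, with a nonzero diagonal. By (10), the coefficients in (c) are, up to sign, among these functions. This proves (c). ∎

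**Lemma 8.** *In either case, let $q_1,\dots,q_m$ be real polynomials with $q_j(0)=\varepsilon_j$ and $\deg q_j\le n_j$. Then there are $B$ and $C$ of rank $m$ such that $\mathcal A_1$ is nonsingular and*
$$
\mathcal U(A,B,C)=\{k>0:\ q_1(k)>0,\dots,q_m(k)>0\}.
$$

*Proof.* By Lemmas 3 and 7(b), we can write $\gamma_j=u_j\Pi_j$, with $\Pi_j(x,X_0)=x^{n_j}$ and $\varepsilon_ju_j(0,X_0)>0$. The derivatives with respect to $X$ at $X_0$ satisfy
$$
d\gamma_j\equiv u_j(x,X_0)\,d\Pi_j\pmod{x^{n_j}}.
$$
Multiplication by $u_j(x,X_0)$ is invertible modulo $x^{n_j}$. By Lemma 7(c), the map from $X$ to the non-leading coefficients of $\Pi_1,\dots,\Pi_m$ therefore has a surjective derivative at $X_0$. It maps every neighbourhood of $X_0$ onto a neighbourhood of $0$.

Choose $k_*$ and a neighbourhood $\mathcal N$ of $X_0$ such that, for $k\ge k_*$ and $X\in\mathcal N$, Lemma 7(a) and these factorizations hold with $\varepsilon_ju_j(1/k,X)>0$. Shrink $\mathcal N$ so that Lemma 6(b) holds as well.

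The monic polynomials $\varepsilon_jx^{n_j}q_j(\eta/x)$ tend to $x^{n_j}$ as $\eta\to0$. Hence, for small $\eta>0$, there is $X\in\mathcal N$ with
$$
\Pi_j(x,X)=\varepsilon_jx^{n_j}q_j(\eta/x),\qquad 1\le j\le m .
$$
We take $\eta$ so small that no $q_j$ vanishes on $[0,\eta k_*]$. For $k\ge k_*$ we obtain
$$
p_X(\cdot,k)\text{ is stable}\iff q_j(\eta k)>0\text{ for all }j. \tag{13}
$$
As $k$ varies in $(0,k_*]$, the left side does not change, by Lemma 6(b). The right side does not change either, by the choice of $\eta$. Thus (13) holds for all $k>0$.

Define $B$ and $C$ by (8), and replace $C$ by $C/\eta$. This gives the stated convergence set. Nonsingularity follows from Lemma 6(b), since $p_X(0,k)$ is a constant multiple of $k^m$. ∎

**Theorem 2.** *Let $A$ be SPD with $n$ distinct eigenvalues, and let $1\le m\le n$. For every admissible set $U$ there are $B,C\in\mathbb R^{m\times n}$ of rank $m$ such that $\mathcal A_1$ is nonsingular and $\mathcal U(A,B,C)=U$.*

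*Proof.* If $U=\emptyset$, take any $B$ of rank $m$ and $C=\operatorname{diag}(-1,1,\dots,1)B$. Then $c_N(k)<0$ for all $k>0$.

Let $U\ne\emptyset$. To each component of $(0,\infty)\setminus U$ we attach a factor, as follows.

| Gap | Form | Factor |
|---|---|---|
| initial | $(0,v]$ | $k/v-1$ |
| interior | $[u,v]$ with $0<u\le v$ | $(1-k/u)(1-k/v)$ |
| final | $[u,\infty)$ | $1-k/u$ |

For $k>0$, each factor is nonpositive exactly on its gap. The gaps are disjoint, so a product of several factors is positive exactly outside the corresponding gaps. It remains to distribute the factors among $q_1,\dots,q_m$ so that Lemma 8 applies. The initial and interior gaps together number $L(U)\le g$.

If there is no initial gap, we use Case I. Give each $q_j$ at most $\lfloor(n-j)/2\rfloor$ interior factors. A final factor fits into any $q_j$ with $n-j$ odd. Such a $j$ exists unless $m=1$ and $n$ is odd. In that exceptional case, a final gap implies $L(U)<g$ by admissibility, so its factor fits into $q_1$.

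If there is an initial gap, then $m\ge2$ and $g\ge1$. Hence $n\ge3$, and we use Case II. Give $q_1$ the initial factor and at most $\lfloor(n-1)/2\rfloor-1$ interior factors. Then $q_1(0)=-1$ and $\deg q_1\le n-2$. Give each other $q_j$ at most $\lfloor(n-j)/2\rfloor$ interior factors. This accommodates $g-1$ interior gaps. A final factor fits into $q_1$ if $n$ is even, and into $q_2$ if $n$ is odd. ∎

**Corollary 1.** *For $1\le m\le n$, the convergence sets of the problems (2) are exactly the admissible sets. The largest possible number of windows is $g+1$, and it is attained for every SPD matrix $A$ with distinct eigenvalues.*

*Proof.* The first assertion combines Theorems 1 and 2. At most one window starts at $0$, so there are at most $g+1$ windows. A union of $g+1$ disjoint open intervals is admissible if the first starts at $0$ and the last is unbounded. ∎

**Remark 1.** The assumption on the eigenvalues in Theorem 2 cannot simply be dropped. If $A=aI$, then
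$$
p(z,k)=(z+a)^{n-m}\prod_\sigma(z^2+az+k\sigma),
$$
where $\sigma$ runs over the eigenvalues of $CB^T$. Stability means $k(\Im\sigma)^2<a^2\Re\sigma$ for all $\sigma$, so there is at most one window.

**Remark 2.** The parameter $k$ has two other meanings. First, the iteration with the shift $\operatorname{diag}(\alpha I,\beta I)$ of [4], applied to $\mathcal A_1$, is the iteration (1) for $\mathcal A_{\alpha/\beta}$. Second, replacing $A$ by $\mu A$ in $\mathcal A_1$ gives a matrix similar to $\mu\mathcal A_{1/\mu^2}$. The theorems therefore also describe the possible sets of convergent shift ratios and of convergent viscosities $\mu$.

For $m=n$, they apply to the system $\ddot x+\mu A\dot x+Kx=0$, with $A$ SPD and $K$ real. The values $\mu>0$ for which this system is asymptotically stable form at most $\lfloor(n-1)^2/4\rfloor+1$ intervals, and this number is attained.

**Remark 3.** The relaxed splitting of [14] behaves quite differently. Let $\mathcal A_1$ be nonsingular and put $P_{RSS}=\mathcal A_k+\operatorname{diag}(0,\alpha I)$. The nonzero eigenvalues of $I-P_{RSS}^{-1}\mathcal A_k$ are $\alpha/(\alpha+k\sigma)$, where $\sigma$ runs over the eigenvalues of $CA^{-1}B^T$. The relaxed iteration thus converges exactly when $k>-2\alpha\Re(1/\sigma)$ for all $\sigma$. It always has a single, unbounded window.

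## 3. Examples

Both examples are computed exactly and use $A=\operatorname{diag}(1,2,3)$. In both, $g=1$.

**Example 1.** Let $B=[1\ \ 1\ \ 1]$ and $C=[5\ \ {-14}\ \ 11]$. Then
$$
p(z,k)=z^4+6z^3+(11+2k)z^2+(6+2k)z+10k .
$$
All coefficients are positive, so the Routh–Hurwitz criterion reduces to
$$
c_3(c_1c_2-c_3)-c_1^2c_4=20(k-3)(k-6)>0 .
$$
Hence $\mathcal U=(0,3)\cup(6,\infty)$, which has the largest possible number of windows. For every $\alpha$, the SS iteration converges on the unscaled problem. It diverges when the constraint is multiplied by $4$, and converges again when the constraint is multiplied by $7$.

**Example 2.** Let
$$
B=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},\qquad C=\begin{bmatrix}-5&-5&1\\10&8&2\end{bmatrix}.
$$
Then
$$
p(z,k)=z^5+6z^4+(11+6k)z^3+(6+16k)z^2+8k^2z+8k^2 .
$$
The coefficients are positive, and so is $c_1c_2-c_3=60+20k$. The remaining condition is
$$
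(c_1c_2-c_3)(c_3c_4-c_2c_5)-(c_1c_4-c_5)^2=800k^2(5k-3)>0 .
$$
Hence $\mathcal U=(3/5,\infty)$. By Theorem 1, such an initial gap is impossible with one constraint. By Remark 2, the iteration with leading block $\mu A$ and $k=1$ converges exactly for $\mu<\sqrt{5/3}$. In this example, a larger viscosity destroys convergence.

## 4. Conclusion

For asymmetric saddle point problems with an SPD leading block, we have determined which sets of constraint scalings can be convergence sets of the SS iteration. There are at most $1+\sum_{j=1}^m\lfloor(n-j)/2\rfloor$ windows. For every leading block with distinct eigenvalues, this bound is attained and every admissible set of windows occurs. The results concern the stationary iteration and make no assertion about preconditioned GMRES. It remains open which sets occur for a general prescribed $A$ with repeated eigenvalues.

## References

[1] Z.-Z. Bai, J.-F. Yin, Y.-F. Su, A shift-splitting preconditioner for non-Hermitian positive definite matrices, *J. Comput. Math.* 24 (2006) 539–552.

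[2] J. Bu, A. Mesbahi, M. Mesbahi, On topological properties of the set of stabilizing feedback gains, arXiv:1904.08451.

[3] Y. Cao, J. Du, Q. Niu, Shift-splitting preconditioners for saddle point problems, *J. Comput. Appl. Math.* 272 (2014) 239–250.

[4] C. Chen, C. Ma, A generalized shift-splitting preconditioner for saddle point problems, *Appl. Math. Lett.* 43 (2015) 49–55.

[5] E. N. Gryazina, The $D$-decomposition theory, *Autom. Remote Control* 65 (2004) 1872–1884.

[6] E. N. Gryazina, B. T. Polyak, Stability regions in the parameter space: $D$-decomposition revisited, *Automatica* 42 (2006) 13–26.

[7] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[8] O. N. Kirillov, F. Verhulst, From rotating fluid masses and Ziegler's paradox to Pontryagin- and Krein spaces and bifurcation theory, arXiv:1907.04144.

[9] S. G. Krantz, H. R. Parks, *A Primer of Real Analytic Functions*, 2nd ed., Birkhäuser, 2002.

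[10] M. G. Krein, M. A. Naimark, The method of symmetric and Hermitian forms in the theory of the separation of the roots of algebraic equations, *Linear Multilinear Algebra* 10 (1981) 265–308.

[11] D. K. Salkuyeh, M. Masoudi, D. Hezari, On the generalized shift-splitting preconditioner for saddle point problems, *Appl. Math. Lett.* 48 (2015) 55–61.

[12] L. Saydy, A. L. Tits, E. H. Abed, Guardian maps and the generalized stability of parametrized families of matrices and polynomials, *Math. Control Signals Systems* 3 (1990) 345–371.

[13] H. R. Schwarz, Ein Verfahren zur Stabilitätsfrage bei Matrizen-Eigenwertproblemen, *Z. Angew. Math. Phys.* 7 (1956) 473–500.

[14] S.-L. Wu, D. K. Salkuyeh, A shift-splitting preconditioner for asymmetric saddle point problems, arXiv:2005.00195.
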